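\documentclass[11pt]{article}
\usepackage{times,fullpage,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\reg}{\mathrm{Regret}}

\title{A One-Sided Analysis of Minimax Regret Optimization\\ under Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax Regret Optimization (MRO) handles distribution shift by minimizing the largest importance-weighted empirical regret over a family of test distributions. Agarwal and Zhang proved that its worst-case regret is within $O(1/\sqrt n)$ of the best possible, and obtained a faster rate for squared loss on convex classes. Each of their proofs builds its own two-sided uniform convergence bound. We prove both theorems at full strength, with explicit constants, by one shorter argument. If the estimator has large regret, then some function in a fixed finite family has a large mean and an essentially nonpositive sample mean. A single application of Markov's inequality and a union bound rule this out. The two rates then follow from two bounds on the second moment of that function.
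\end{abstract}

\section{Introduction}

A model trained on one distribution is often used on another. If we know only that the test distribution lies in a family $\mathcal P$, a natural goal is to compete with the best model for each member of the family. Writing $R_P$ for the risk under $P$ and $\cF$ for the model class, this leads to the objective
\begin{equation}
\inf_{f\in\cF}\ \sup_{P\in\mathcal P}\ \Big[R_P(f)-\inf_{g\in\cF}R_P(g)\Big].
\label{eq:obj}
\end{equation}
\citet{AZ} studied~\eqref{eq:obj} under the name Minimax Regret Optimization (MRO). Their main theorem says that replacing the risks by importance-weighted averages over $n$ training samples costs $O(1/\sqrt n)$ in worst-case regret. A second theorem sharpens this for squared loss.

The objective contains three nested optimizations. The known analysis first shows that every empirical risk, or regret, is close to its population value, and then carries the errors through the three layers. In this paper we remove the layers first. The optimality of the estimator implies one linear inequality between four empirical risks. We regard those four terms as a single sample mean, and need only the probability that it has the wrong sign.

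\paragraph{Our contributions.} The guarantees below are those of \citet{AZ}, with constants made explicit. What we add is their proof.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item We prove the regret bound for bounded, Lipschitz losses (Theorem~\ref{thm:slow}) without establishing uniform convergence of the risks. The only tools are $e^x\le 1+x+x^2$ for $|x|\le1$, Markov's inequality and a union bound.
\item We obtain the fast rate for squared loss, with leading constant one (Theorem~\ref{thm:fast}), from the same lemma. No further probability is needed, and the inner empirical risk minimizers need no analysis of their own.
\item We get the fast rate for the rescaled estimator by substitution (Corollary~\ref{cor:scale}).
\end{enumerate}
The complete proofs are in the appendix and rely on no outside result.

\subsection{Related Work}

The closest work is \citet{AZ}, whose setting and discretization we adopt. They also observed, for a different purpose, that worst-case regret is a supremum of differences of risks. We compare the proofs in Sections~\ref{sec:slow} and~\ref{sec:fast}. Among later papers, \citet{Mo} analyze the empirical minimax regret estimator with a separate sample from each group, by a union bound over per-group concentration statements. \citet{ZB} solve~\eqref{eq:obj} for convex risks by stochastic approximation, which yields a different estimator.

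For ordinary empirical risk minimization (ERM), it is classical to bound the chance that a bad hypothesis looks good and then sum over hypotheses. This is the Occam argument of \citet{BEHW}. One-sided exponential bounds on loss differences are used in this way by \citet{KSH} in stochastic programming and by \citet{MW} for fast rates. Our tail estimate is the standard Chernoff calculation that also underlies Bernstein's inequality.

Bounding the second moment of an excess loss by its mean is known as the Bernstein condition \citep{BM}. Its link to convexity for squared loss goes back to \citet{LBW}, and the midpoint argument in Lemma~\ref{lem:mid} follows \citet{BJM}. The steps we have not seen elsewhere are the reduction of MRO to the single function~\eqref{eq:h}, and the observation that this function satisfies a Bernstein condition up to an additive term proportional to the minimax regret.

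\section{Setting}
\label{sec:setting}

The samples $z_1,\dots,z_n$ are independent with law $P_0$, and $\E$ denotes expectation under $P_0$. Test distributions are described by a finite class $\cW$ of densities with respect to $P_0$, so that $w\ge0$ and $\E w=1$ for $w\in\cW$. For $f\in\cF$, write $\ell_f(z)=\ell(z,f(z))$ and
\[
R_w(f)=\E[w\ell_f],\qquad \Rhat_w(f)=\frac1n\sum_{i=1}^n w(z_i)\ell_f(z_i).
\]
Let $f_w$ and $\fhat_w$ minimize $R_w$ and $\Rhat_w$ over $\cF$, and put
\[
\reg_w(f)=R_w(f)-R_w(f_w),\qquad \reg_\star=\inf_{f\in\cF}\max_{w\in\cW}\reg_w(f).
\]
The MRO estimator $\fhat$ is any minimizer over $\cF$ of
\[
\Mhat(f)=\max_{w\in\cW}\big[\Rhat_w(f)-\Rhat_w(\fhat_w)\big].
\]
As in \citet{AZ}, these minimizers are taken to exist. We fix $f_\star\in\cF$ attaining $\reg_\star$. (If there is none, take $f_\star$ within $\epsilon$ of the infimum, run the proofs with $\reg_\star+\epsilon$ in place of $\reg_\star$, and let $\epsilon\downarrow0$.)

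\begin{assumption}[Losses]
\label{ass:loss}
We have $0\le\ell_f\le1$ for all $f\in\cF$, and $\ell$ is $L$-Lipschitz in its second argument.
\end{assumption}

\begin{assumption}[Weights]
\label{ass:weight}
Each $w\in\cW$ satisfies $w\le B_w\le B$ everywhere, where $B\ge1$.
\end{assumption}

\paragraph{Complexity and rounding.} Let $N<\infty$ be the $\ell_\infty$ covering number of $\cF$ at radius $1/(nLB)$. For $\delta\in(0,1)$, set
\[
d=1+\ln\frac N\delta+\ln\frac{|\cW|}\delta .
\]
This is the quantity $d_{\cF,\cW}(\delta)$ of \citet{AZ}. Picking one member of $\cF$ from each ball of a minimal cover gives a set $\cG\subseteq\cF$ with $|\cG|\le N$. Every $f\in\cF$ is within $2/(nLB)$ of some $f'\in\cG$, which we call its \emph{rounding}. By the two assumptions,
\begin{equation}
|w\ell_f-w\ell_{f'}|\le 2/n\quad\text{everywhere, for all }w\in\cW.
\label{eq:round}
\end{equation}

\section{The Regret Bound for Bounded, Lipschitz Losses}
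\label{sec:slow}

Our first result is the main theorem of \citet[Section~3]{AZ}.

\begin{theorem}
\label{thm:slow}
Let Assumptions~\ref{ass:loss} and~\ref{ass:weight} hold, and let $\E[w^2]\le\sigma_w^2$ for each $w\in\cW$. With probability at least $1-\delta$, every $w\in\cW$ satisfies
\[
\reg_w(\fhat)\le\reg_\star+\max_{v\in\cW}\bigg(6\sqrt{\frac{\sigma_v^2\,d}{n}}+\frac{10B_v\,d}{n}\bigg).
\]
\end{theorem}

The proof works with the functions
\begin{equation}
h=w\,(\ell_f-\ell_{f_w})-v\,(\ell_{f_\star}-\ell_g),\qquad w,v\in\cW,\quad f,g\in\cG,
\label{eq:h}
\end{equation}
which we call \emph{contrasts}. A contrast compares a term in the objective of a candidate $f$ with a term in the objective of $f_\star$. There are at most $N^2|\cW|^2$ contrasts, none depends on the sample, and each satisfies
\begin{equation}
|h|\le w+v\le 2B,\qquad \E h=\reg_w(f)+\reg_v(g)-\reg_v(f_\star).
\label{eq:mean}
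\end{equation}
The next lemma contains all the probability in this paper.

\begin{lemma}
\label{lem:key}
Let Assumptions~\ref{ass:loss} and~\ref{ass:weight} hold, and put $t=8d/n$. With probability at least $1-\delta$, for every $w\in\cW$ there is a contrast $h$ such that
\begin{equation}
\reg_w(\fhat)-\reg_\star-\frac2n\ \le\ \E h\ \le\ \max\Big\{Bt,\ \sqrt{t\,\E[h^2]}\Big\}.
\label{eq:key}
\end{equation}
\end{lemma}

\paragraph{Comparison with the earlier proof.} \citet{AZ} invoke the two-sided Bernstein inequality and extend it to a deviation bound over all of $\cF\times\cW$. They then pass from population to sample and back through a chain of five inequalities. Here one three-term comparison on the sample replaces the chain, and a one-sided bound at a fixed threshold replaces the deviation bound. That bound is easy enough to prove in place. Since the original proof of Theorem~\ref{thm:slow} is already short once Bernstein's inequality is granted, the larger saving comes in the next section.

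\begin{proof}[Sketch of the proof of Theorem~\ref{thm:slow}]
The inequality $\Mhat(\fhat)\le\Mhat(f_\star)$ supplies a contrast that obeys the left inequality in~\eqref{eq:key} and whose sample mean is nonpositive up to rounding. A contrast violating the right inequality is very unlikely to have such a sample mean. This gives Lemma~\ref{lem:key}, and the theorem follows from $\E[h^2]\le4\max_v\sigma_v^2$. The details are in Appendix~\ref{app:slow}.
\end{proof}

\section{The Fast Rate for Squared Loss and Convex Classes}
\label{sec:fast}

Now let $z=(x,y)$, with $y$ and all predictions $f(x)$ in $[-1,1]$, and let $\ell_f(z)=\frac14(f(x)-y)^2$. The factor $\frac14$ puts the loss in $[0,1]$. It does not change the estimator, and any Lipschitz constant for the unnormalized loss remains valid.

\begin{assumption}[Convexity]
\label{ass:convex}
The class $\cF$ is a convex set of functions.
\end{assumption}

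\begin{theorem}
\label{thm:fast}
For squared loss under Assumptions~\ref{ass:loss}--\ref{ass:convex}, with probability at least $1-\delta$, every $w\in\cW$ satisfies
\[
\reg_w(\fhat)\le\reg_\star+16\sqrt{\reg_\star\cdot\frac{Bd}{n}}+\frac{130Bd}{n}.
\]
\end{theorem}

For the unnormalized loss $(f(x)-y)^2$, the constants $16$ and $130$ become $32$ and $520$. This is the theorem of \citet[Section~4]{AZ}, and its right side is $O(\reg_\star+Bd/n)$. Convexity enters only through the following standard fact.

\begin{lemma}
\label{lem:mid}
In the setting of Theorem~\ref{thm:fast}, for all $w\in\cW$ and $f,g\in\cF$,
\[
\E\big[w^2(\ell_f-\ell_g)^2\big]\le 8B\,\big(\reg_w(f)+\reg_w(g)\big).
\]
\end{lemma}

\begin{proof}[Sketch of the proof of Theorem~\ref{thm:fast}]
Lemma~\ref{lem:mid} bounds $\E[h^2]$ by the same three regrets that make up $\E h$ in~\eqref{eq:mean}. Only the regret of $f_\star$ changes sign, so $\E[h^2]\le16B(\E h+2\reg_\star)$. This turns~\eqref{eq:key} into a quadratic inequality for $\E h$, which we solve in Appendix~\ref{app:fast}.
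\end{proof}

\paragraph{Comparison with the earlier proof.} For this theorem \citet{AZ} begin a second concentration argument. They derive upper and lower multiplicative comparisons between empirical and true regret, with a free parameter $\gamma$, and make both uniform. They separately bound the overfitting gap $\Rhat_w(f_w)-\Rhat_w(\fhat_w)$ of the inner ERM, run a second chain of inequalities, and tune $\gamma$ to recover the leading constant one. None of these steps is needed here. In our proof the rounded inner ERM is the function $g$ in~\eqref{eq:h}, and its regret enters~\eqref{eq:mean} with a \emph{plus} sign. Whatever a poor $g$ adds to the second moment bound, it adds in proportion to the mean, so we never have to show that $g$ is good.

\section{Non-uniform Scaling across Distributions}
\label{sec:scale}

To get a guarantee adapted to each test distribution, \citet[Section~5]{AZ} divide each empirical regret by a scale. For squared loss the scale is $B_w$, and their estimator $\fhat_{\mathrm{SMRO}}$ minimizes $\max_{w\in\cW}[\Rhat_w(f)-\Rhat_w(\fhat_w)]/B_w$ over $\cF$. This is MRO with weights $w/B_w$, so their bound for it needs no new argument.

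\begin{corollary}
\label{cor:scale}
In the setting of Theorem~\ref{thm:fast}, let $S=\inf_{f\in\cF}\max_{w\in\cW}\reg_w(f)/B_w$. With probability at least $1-\delta$, every $w\in\cW$ satisfies
\[
\reg_w(\fhat_{\mathrm{SMRO}})\le B_w\bigg(S+16\sqrt{\frac{Sd}{n}}+\frac{130d}{n}\bigg).
\]
\end{corollary}

\section{Conclusion}

Despite its nested objective, MRO can be analyzed like ERM over a finite class, by showing that a function with a large mean is unlikely to have a nonpositive sample mean. The slow and fast rates differ only in the second moment of that function. The argument needs the contrasts to be fixed before sampling, so we have not treated the further variant in \citet{AZ} whose scales are estimated from the data.

\begin{thebibliography}{9}

\bibitem[Agarwal and Zhang(2022)]{AZ}
A.~Agarwal and T.~Zhang.
Minimax regret optimization for robust machine learning under distribution shift.
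In \emph{Conference on Learning Theory}, 2022. arXiv:2202.05436.

\bibitem[Bartlett et~al.(2006)]{BJM}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe.
Convexity, classification, and risk bounds.
\emph{Journal of the American Statistical Association}, 101:138--156, 2006.

\bibitem[Bartlett and Mendelson(2006)]{BM}
P.~L. Bartlett and S.~Mendelson.
Empirical minimization.
\emph{Probability Theory and Related Fields}, 135:311--334, 2006.

\bibitem[Blumer et~al.(1987)]{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor.
\emph{Information Processing Letters}, 24:377--380, 1987.

\bibitem[Kleywegt et~al.(2002)]{KSH}
A.~J. Kleywegt, A.~Shapiro, and T.~Homem-de-Mello.
The sample average approximation method for stochastic discrete optimization.
\emph{SIAM Journal on Optimization}, 12:479--502, 2002.

\bibitem[Lee et~al.(1998)]{LBW}
W.~S. Lee, P.~L. Bartlett, and R.~C. Williamson.
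The importance of convexity in learning with squared loss.
\emph{IEEE Transactions on Information Theory}, 44:1974--1980, 1998.

\bibitem[Mehta and Williamson(2014)]{MW}
N.~A. Mehta and R.~C. Williamson.
From stochastic mixability to fast rates.
In \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1406.3781.

\bibitem[Mo et~al.(2024)]{Mo}
W.~Mo, W.~Tang, S.~Xue, Y.~Liu, and J.~Zhu.
Minimax regret learning for data with heterogeneous subgroups.
arXiv:2405.01709, 2024.

\bibitem[Zhang et~al.(2023)]{ZB}
L.~Zhang, H.~Bai, W.-W. Tu, P.~Yang, and Y.~Hu.
Efficient stochastic approximation of minimax excess risk optimization.
arXiv:2306.00026, 2023.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:slow}}
\label{app:slow}

Note that $B_v\ge\E v=1$ for all $v\in\cW$. Lowering $B$ cannot increase $d$, so we may take $B=\max_vB_v$. By~\eqref{eq:mean}, every contrast has $\E[h^2]\le4\max_v\sigma_v^2$. On the event of Lemma~\ref{lem:key}, for every $w\in\cW$,
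\[
\reg_w(\fhat)-\reg_\star\le\frac2n+\max_{v\in\cW}\,\max\bigg\{\frac{8B_vd}{n},\ \sqrt{\frac{32\sigma_v^2d}{n}}\bigg\}.
\]
Since $B_vd\ge1$ and $\sqrt{32}<6$, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Fix the sample and $w\in\cW$, and let $v$ attain the maximum in $\Mhat(f_\star)$. Then
\[
\Rhat_w(\fhat)-\Rhat_w(f_w)\ \le\ \Mhat(\fhat)\ \le\ \Mhat(f_\star)\ =\ \Rhat_v(f_\star)-\Rhat_v(\fhat_v).
\]
Let $f$ and $g$ be the roundings of $\fhat$ and $\fhat_v$, and let $h$ be the contrast~\eqref{eq:h} for $(w,v,f,g)$. The display and~\eqref{eq:round} give $\sum_ih(z_i)\le4$. Also, \eqref{eq:round} and~\eqref{eq:mean} give the left inequality in~\eqref{eq:key}, because $\reg_v(g)\ge0$ and $\reg_v(f_\star)\le\reg_\star$.

It remains to show that, with probability at least $1-\delta$, no contrast violating the right inequality in~\eqref{eq:key} has $\sum_ih(z_i)\le4$. Fix a violating contrast $h$ and set $\lambda=t/(2\E h)$. The violation gives
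\[
0<\lambda\le\frac1{2B}\le\frac12\qquad\text{and}\qquad\lambda^2\E[h^2]\le\frac t4 .
\]
In particular $|\lambda h|\le1$. As $e^x\le1+x+x^2$ on $[-1,1]$, we get $\E e^{-\lambda h}\le1-t/2+t/4\le e^{-t/4}$. By Markov's inequality and independence,
\[
\Pr\Big[\sum_{i=1}^n h(z_i)\le4\Big]\le e^{4\lambda}\big(\E e^{-\lambda h}\big)^n\le e^{2-2d}=\frac{\delta^4}{N^2|\cW|^2}.
\]
Summing over at most $N^2|\cW|^2$ contrasts gives a failure probability of at most $\delta^4\le\delta$. \qed

\section{Proof of Theorem~\ref{thm:fast}}
\label{app:fast}

Apply $(a-b)^2\le2a^2+2b^2$ to~\eqref{eq:h}, then Lemma~\ref{lem:mid} to each term, and then~\eqref{eq:mean}. For every contrast,
\[
\E[h^2]\le16B\big(\reg_w(f)+\reg_v(g)+\reg_v(f_\star)\big)\le16B\big(\E h+2\reg_\star\big).
\]
So the mean $\mu$ of the contrast supplied by Lemma~\ref{lem:key} satisfies either $\mu\le Bt$ or $\mu^2\le16Bt\,\mu+32Bt\,\reg_\star$. For $a,b\ge0$, the inequality $\mu^2\le a\mu+b$ implies $\mu\le a+\sqrt b$. Hence in both cases
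\[
\mu\le16Bt+\sqrt{32Bt\,\reg_\star}=\frac{128Bd}{n}+16\sqrt{\reg_\star\cdot\frac{Bd}{n}}.
\]
The left inequality in~\eqref{eq:key} and $2/n\le2Bd/n$ finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:mid}}

Let $m=(f+g)/2\in\cF$. Since $\ell_f-\ell_g=\frac14(f-g)(f+g-2y)$ and $|f+g-2y|\le4$, we have pointwise
\[
(\ell_f-\ell_g)^2\le(f-g)^2=8\,(\ell_f+\ell_g-2\ell_m).
\]
Multiply by $w^2\le Bw$, take expectations, and use $R_w(m)\ge R_w(f_w)$. \qed

\section{Proof of Corollary~\ref{cor:scale}}

The proofs of Lemmas~\ref{lem:key} and~\ref{lem:mid} and of Theorem~\ref{thm:fast} never use $\E w=1$. Theorem~\ref{thm:fast} therefore applies to the weights $w/B_w$ with $B=1$, and the resulting value of $d$ is no larger than before. For these weights the estimator is $\fhat_{\mathrm{SMRO}}$, the regrets are $\reg_w/B_w$, and the minimax regret is $S$. Multiplying by $B_w$ gives the claim. \qed

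\end{document}
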